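# Beyond the Tempering Ladder: Learning Langevin Kinetics at All Timescales from Biased Equilibrium Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A free energy learned over many collective variables (CVs) is expected to predict rare transitions as well as the weights of metastable states. We ask how much self-generated data this takes. The free energy is defined on a $D$-dimensional torus and has Hessian bounded by $K$. Its kinetics are those of the associated overdamped Langevin diffusion. The unit of cost is one exact equilibrium sample under a bias chosen by the learner.

For any finite model class $\mathcal F$ of such free energies that contains the truth, we show that $\widetilde O\big((K^4D^4+K\sqrt D\,\ell)\log|\mathcal F|/\varepsilon^2\big)$ adaptively biased samples determine the stationary two-time law within $\varepsilon$ in total variation, simultaneously at every lag time. Here $\ell$ bounds the *flow length*, the mean distance over which probability is transported during relaxation. It is polynomial whenever polynomially many rapidly relaxing cells cover the landscape, and the learner need not know these cells. The exponent of $\ell$ cannot be lowered in any bound polynomial in $K$ and $\log|\mathcal F|$. The proof rests on a stability inequality that is uniform in time but involves only an averaged error in the free energy.

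Tempering has no comparable guarantee. We give two landscapes with barriers of about $\Delta\,k_BT$ and different kinetics that no tempering ladder distinguishes with fewer than $c(1+2\Delta/(D+1))^{(D-3)/2}$ samples. Our upper bounds count samples only. They do not bound the time needed to equilibrate a biased simulation or the computation done in CV space.

## 1 Introduction

Free-energy landscapes serve two purposes in molecular simulation. Their basins give the populations of metastable states, and the passes between basins give mechanisms and rates. Neural representations make it possible to learn such landscapes in many dimensions, with the current model biasing the molecular dynamics (MD) that supplies its data. In many dimensions, however, the data cover a vanishing part of CV space, and training controls only an average error. A barrier of height $\Delta$ is crossed on a timescale $e^{\Delta}$, through a region that an average can easily miss.

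The VESPER method of Kaplan, Pérez-Lemus, Hua, de Pablo and Vanden-Eijnden [1] makes this issue concrete. It trains one model on a ladder of tempered laws $p^\alpha$, where $p$ is the physical CV density. All levels have the true free energy as their minimizer, and the hot levels increase the weight of errors at high free energy. The authors extract a reaction barrier from a three-CV model and explore a landscape with seventeen CVs. Their work raises two questions. Does accuracy across the ladder imply accurate kinetics when there are many CVs? If it does not, can another choice of self-generated data deliver the kinetics at polynomial cost?

In a model that counts exact biased equilibrium samples, we answer the first question negatively and the second positively, under a geometric condition that cannot be dropped. Tempering fails because it heats every coordinate at once, whereas a physical transition crosses the barrier with the other coordinates cold. The remedy keeps the two-population structure of [1] and changes the auxiliary target. The new target is built from the probability currents of the candidate models, integrated over all timescales.

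The paper makes four contributions, all for smooth periodic free energies and their overdamped diffusions.

- **A stability inequality for all times.** The distance between the two-time laws of two diffusions is bounded, uniformly in the lag, by a Hellinger error weighted with their probability currents. No relaxation time and no supremum norm of the error enters (Theorem 1).

- **Kinetics from polynomially many biased samples.** For any model class that contains the truth and has polynomial flow length, a self-consistent bias learns the kinetics with a sample size polynomial in the dimension, the Hessian bound and the metric entropy of the class. The class may be nonconvex, and no reactant, product or reaction coordinate is supplied (Theorem 2).

- **An exponential separation from tempering.** On an explicit one-parameter family, every bias that is a function of a candidate free energy needs $e^{\Omega(\Delta)}$ samples once $D\ge\max(\Delta,4)$. This includes the ideal tempering ladder with perfect equilibration (Theorem 4).

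- **The role of flow length.** The flow length is polynomial whenever an efficient stratification of the landscape exists. It never exceeds the square root of the relaxation time by more than a polynomial factor (Proposition 3). The linear dependence on it has the optimal exponent (Theorem 5).

## 2 Methodology

### 2.1 Free energy, biased samples and kinetics

Energies are in units of $k_BT$, and the CV domain is $\mathcal S=(\mathbb R/\mathbb Z)^D$, as for dihedral angles. Fix $K\ge1$. A probability density $p\propto e^{-G}$ is *$K$-smooth* if $G\in C^\infty(\mathcal S)$ and $\|\nabla^2G\|_{\rm op}\le K$. Such a landscape can have barriers of order $KD$. We write
$$
H=KD,\qquad \tau=1/K,\qquad \Lambda=D\big(K+\log(D/\varepsilon)\big),
$$
where $\varepsilon\in(0,1/2]$ is an accuracy parameter. The letter $C$ denotes absolute constants, and $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

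Adding a bias $V(s(x))$ to the microscopic potential changes the CV density from $p$ to a multiple of $pe^{-V}$. A *biased sample* is one exact draw from this law. The learner chooses each bias using the earlier samples and observes only the CV value.

The kinetics of $p$ are those of
$$
dS_t=-\nabla G(S_t)\,dt+\sqrt2\,dW_t,\qquad S_0\sim p, \tag{1}
$$
with generator $\mathcal Af=p^{-1}\nabla\cdot(p\nabla f)$. This is the overdamped molecular dynamics when the CV map is the identity, and the effective dynamics with unit mobility otherwise. Let $\Gamma_t^p$ be the law of $(S_0,S_t)$, and define
$$
d_{\rm kin}(p,q)=\sup_{t\ge0}\|\Gamma^p_t-\Gamma^q_t\|_{\rm TV}.
$$
A small value of $d_{\rm kin}$ controls the time-correlation function of every pair of bounded observables, including at the exponentially long lags on which rare transitions occur.

### 2.2 The current ensemble

Let $k^p_t(s_0,s)\,p(s)$ be the transition density of (1). The kernel $k^p_t$ is smooth, positive and symmetric. The probability current of the process started at $s_0$ is $-p(s)\nabla_sk_t^p(s_0,s)$. Define
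$$
g_p(s)=\int_\tau^\infty\!\!\int_{\mathcal S}|\nabla_sk^p_t(s_0,s)|\,p(s_0)\,ds_0\,dt,
\qquad
\ell(p)=\int_{\mathcal S}p\,g_p .
$$
We call $p\,g_p$ the *current ensemble* and its mass $\ell(p)$ the *flow length*. Waiting in a basin contributes little to it, because a locally equilibrated density carries almost no current. A transition contributes the probability it moves times the distance moved, however slowly it happens.

> **Theorem 1 (Stability at all times).** Let $p$ and $q$ be $K$-smooth. For every $\varepsilon\in(0,1/2]$,
> $$
> d_{\rm kin}(p,q)^2\le C\left[\varepsilon^2+\int_{\mathcal S}(\sqrt p-\sqrt q)^2\Big(\Lambda^4+K\sqrt D\,\min(g_p,g_q)\Big)\right].
> $$

The proof is in Appendix A.2. Because of the minimum, the weight can be computed from either landscape. The learning argument uses both choices.

### 2.3 The auxiliary target

Fix $\ell\ge1$, and let $\mathcal F$ be a finite set of $K$-smooth densities with flow length at most $\ell$. For a $K$-smooth $q$, put $w_q=1+g_q/\ell$. Then $1\le\int qw_q\le2$ for $q\in\mathcal F$.

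Let $c$ be a positive continuous probability density, playing the role of the current model. It need not belong to $\mathcal F$. The discrepancy between $q$ and $c$ on the ensemble of $q'$ is
$$
e_c(q\,|\,q')=\int\big(\sqrt{q/c}-1\big)^2\,q'w_{q'} .
$$
The matrix $e_c(q|q')-e_c(q'|q)$ is skew-symmetric, so the corresponding zero-sum game has value zero. Hence the set $\Omega(c)$ of probability vectors $\omega$ on $\mathcal F$ satisfying
$$
\sum_q\omega_q\,e_c(q\,|\,q')\le\sum_q\omega_q\,e_c(q'\,|\,q)\qquad\text{for all }q'\in\mathcal F \tag{2}
$$
is nonempty. For $\omega\in\Omega(c)$, define the auxiliary probability density $P$ and the bias $V$ by
$$
P\propto c+\sum_q\omega_q\,qw_q,\qquad V=\log(c/P). \tag{3}
$$
The normalizer of $P$ lies in $[2,3]$. If the physical density is $q$, a biased sample has law
$$
Q^q=\frac{qP}{c\,B_q},\qquad B_q=\int\frac{qP}{c}. \tag{4}
$$

As in [1], the physical and auxiliary laws agree exactly when $c=p$. Agreement is measured by the convex objective
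$$
\mathcal L^P[G]=\log\int pPe^{G}-\int PG . \tag{5}
$$
This is the functional of variationally enhanced sampling [2] with target $P$, written in terms of the free energy. Its minimizer is $-\log p$, and its excess at $G=-\log c$ equals $\mathrm{KL}(P\|Q^p)$.

### 2.4 Coupled sampling and optimization

In round $i=1,\dots,n$, the learner chooses $c_i$ and $\omega_i\in\Omega(c_i)$, applies the bias (3), and receives $s_i\sim Q_i^p$. At the end it picks a round $i$ uniformly and outputs $\hat q\sim\omega_i$. We consider two rules for choosing $c_i$.

- **Posterior rule.** Start from the uniform law $\mu_1$ on $\mathcal F$. Choose $(c_i,\omega_i)$ so that the *predicted* physical law equals the auxiliary law,
$$
\sum_q\mu_i(q)\,Q_i^q=P_i, \tag{6}
$$
and update $\mu_{i+1}(q)\propto\mu_i(q)Q_i^q(s_i)$. Proposition S3 shows that (6) always has a solution.

- **Gradient rule.** Suppose $p\propto e^{-\theta_\star\cdot f}$ for a known continuous feature map with $|f|\le B$, and $|\theta_\star|\le R$. Start at $\theta_1=0$, set $c_i\propto e^{-\theta_i\cdot f}$, and draw an auxiliary point $s_i'\sim P_i$. Apply the two-population update of [1],
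$$
\theta_{i+1}=\theta_i-\frac{R}{2B\sqrt n}\big(f(s_i)-f(s_i')\big).
$$

> **Theorem 2 (Learning the kinetics).** Let $\mathcal F$ be a finite set of $K$-smooth densities with flow length at most $\ell$, where $\ell\ge1$. Let $p$ be $K$-smooth, with $\|\log(p/p^\circ)\|_\infty\le\xi\le1$ for some $p^\circ\in\mathcal F$. After $n$ biased samples, for every $\varepsilon\in(0,1/2]$,
> $$
> \mathbb E\,d_{\rm kin}(p,\hat q)^2\le C\Big[\varepsilon^2+\big(\Lambda^4+K\sqrt D\,\ell\big)(\delta_n+\xi^2)\Big].
> $$
> Here $\delta_n=\log|\mathcal F|/n$ for the posterior rule. For the gradient rule, under its additional assumption on $p$, $\delta_n=2RB/\sqrt n$.

In particular, if $p\in\mathcal F$, the posterior rule reaches expected error $O(\varepsilon)$ once
$$
n\ge\big(\Lambda^4+K\sqrt D\,\ell\big)\,\varepsilon^{-2}\log|\mathcal F| .
$$

The parameter $\xi$ extends the result to infinite classes. Consider networks $G_\theta$, with $\theta\in[-1,1]^m$ and $\|G_\theta-G_{\theta'}\|_\infty\le L\|\theta-\theta'\|_\infty$. Suppose the truth is one of them, is $K$-smooth, and has flow length at most $\ell$. Discard the networks that lack these two properties, and let $\mathcal F$ be a $\xi$-net of the rest. Then $\log|\mathcal F|\le m\log(2+CL/\xi)$. Thus $\widetilde O\big(m(K^4D^4+K\sqrt D\,\ell)/\varepsilon^2\big)$ samples suffice, where $\widetilde O$ hides logarithmic factors.

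### 2.5 Related work

**Variational and stratified sampling.** The convergence theorem of [1] concerns the objective value and the sampling lag of a population dynamics. It does not address the kinetics of the learned landscape. Lee, Santana-Gijzen and Weare [3] prove non-asymptotic relative-error bounds for static averages computed by umbrella sampling. They include equilibration time and need no model class, but their cost is exponential in the number of CVs.

**Kinetics from data.** Cheng and Weare [4], building on entrywise perturbation theory [5], show that committors and passage times of finite chains can have relative asymptotic variance polynomial in the number of states. A discretized CV space has exponentially many states in $D$. Generator-learning methods [6, 7] estimate slow spectral data from given biased samples. Theorem 2 constructs the biases and controls the entire two-time law.

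**Sampling the transition region.** The idea that data should be placed where reactive currents flow comes from transition path theory [8]. Rotskoff, Mitchell and Vanden-Eijnden [9] and Kang, Trizio and Parrinello [10] use a learned committor to guide sampling between two prescribed states. The analysis in [9] concerns asymptotic variance near a local minimizer. The current ensemble needs no prescribed states, and our guarantee is global and non-asymptotic.

**Perturbation of diffusions.** Girsanov's theorem turns an average force error into a relative entropy that grows linearly in time, as used in [11]. Classical time-uniform bounds involve a uniform error and the mixing time [12]. Differentiating a divergence between two Fokker–Planck solutions is also standard [13]. We apply this method to the densities relative to their own equilibria. The error in the potential then appears as an error in a diffusion coefficient, and it matters only where a current flows.

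**Interactive estimation.** The mixture argument behind the posterior rule is that of Yang and Barron [14]. Choosing an experiment so that prediction error controls the final loss follows the general scheme of [15]. Condition (2) is a von Neumann winner in the sense of [16]. Biased samples are a weighted form of the conditional samples studied in [17].

## 3 Results on analytic landscapes

### 3.1 Stratifiable landscapes: polynomial flow length

A measurable set $E$ of positive volume has *relaxation time at most $T$* if the normalized restriction of $p$ to $E$ satisfies $\mathrm{Var}(f)\le T\,\mathbb E|\nabla f|^2$ for all Lipschitz $f$ on $\mathcal S$.

> **Proposition 3 (Bounds on flow length).** Let $p$ be $K$-smooth.
>
> (a) If $\mathcal S$ is covered by $N$ sets with relaxation time at most $T$, where $T\ge1$, then $\ell(p)\le CN\sqrt T\,(KD)^3$.
>
> (b) If $p$ is a product of densities $p_j$ on lower-dimensional tori, then $\ell(p)\le\sum_j\ell(p_j)$.

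The cells in (a) may have exponentially different probabilities. The bound therefore applies whenever some reaction coordinate has polynomially many rapidly relaxing windows, even if that coordinate is unknown. In fixed dimension, cubes of side at most $1/(KD)$ give a bound polynomial in $K$ for every landscape. By (b), a product of $D$ one-dimensional landscapes has $\ell\le CDK^4$, although it can have exponentially many metastable states.

Taking $N=1$ gives a statement with no geometric assumption. Up to polynomial factors, the sample size in Theorem 2 is at most the *square root* of an upper bound on the physical relaxation time.

### 3.2 A pass with cold transverse coordinates: the limit of tempering

For $0<\alpha<1$, the level-$\alpha$ objective of [1] is
$$
\mathcal L_\alpha[G]=\frac1\alpha\log\int e^{-\alpha G}+\frac1{1-\alpha}\log\int p\,e^{(1-\alpha)G}.
$$
We say that a procedure *learns the kinetics* of a class if, for every truth $p$ in the class, its output $\hat q$ satisfies $d_{\rm kin}(p,\hat q)\le1/20$ with probability at least $2/3$.

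> **Theorem 4 (Tempering misses the pass).** Let $D\ge4$, $\Delta\ge1$, and
> $$
> \sigma=\Big(1+\frac{2\Delta}{D+1}\Big)^{-(D-3)/2}.
> $$
> There are double-well landscapes $p_j\propto e^{-G_j}$, $j=0,1$, with barriers $\Delta+O(1)$, Hessian bound $K=CD(\Delta+D)$, and flow lengths at most $C\Delta(KD)^3$, such that:
>
> (a) $d_{\rm kin}(p_0,p_1)\ge1/8$.
>
> (b) If the truth is $p_0$, then $\mathcal L_\alpha[G_1]-\mathcal L_\alpha[G_0]\le C\sigma$ for every $\alpha\in(0,1)$.
>
> (c) Put $G_\theta=(1-\theta)G_0+\theta G_1$. Suppose every bias used is a function of $G_\theta$, with the function and $\theta\in[0,1]$ chosen adaptively, or a function of the true $G_j$. Then learning the kinetics of $\{p_0,p_1\}$ requires at least $1/(C\sigma)$ samples.

Part (c) covers any number and spacing of tempering levels, as well as multicanonical biases in the free energy. For fixed $D$, the lower bound is polynomial in $\Delta$. For $D\ge\Delta$, we have $1/\sigma\ge e^{\Delta/10}$, and $\log(1/\sigma)\sim\Delta$ as $D/\Delta\to\infty$. In the last regime, tempering does not improve the Arrhenius exponent. Theorem 2 learns the same pair from $\mathrm{poly}(\Delta,D)$ samples, so the separation is exponential when $D=\lceil\Delta\rceil$.

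### 3.3 A long channel: necessity of the flow length

> **Theorem 5 (Lower bound for arbitrary biases).** Fix $D\ge2$. For every sufficiently large integer $a$, there is a class of at most $a^D$ densities, all $a^3$-smooth and with flow length at most $a^{D+10}$, whose kinetics cannot be learned from fewer than $a^{D-1}/3$ adaptively biased samples.

Fix $A$ and $\eta>0$, and take $D$ large. The theorem then excludes every sample bound of the form $C_D\,(K\log|\mathcal F|)^A\,\ell^{1-\eta}$. The example is a long channel that may be blocked at an unknown place.

## 4 Discussion and conclusion

A learned free energy can have correct kinetics at every timescale without being accurate everywhere. It is enough that it be accurate, in the sense of Theorem 1, on the equilibrium and current ensembles. When the flow length is polynomial, self-generated biased samples achieve this at a cost polynomial in the dimension, the Hessian bound and the complexity of the model class. A common minimizer across tempering levels does not give the same guarantee once the number of CVs is comparable to the barrier in units of $k_BT$.

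These results concern sample complexity. A biased law may equilibrate slowly, and we do not bound the MD time per sample. If each sample is within $\eta$ of its law in total variation, conditionally on the past, a coupling adds at most $n\eta$ to the bound in Theorem 2. Computing $g_q$ and solving (2) and (6) need no MD, but we give no efficient algorithm for them. The class must approximate the truth uniformly, and the kinetics learned are those of (1), without memory from unresolved coordinates.

Theorem 4 is a worst-case statement. It does not call into question the three-CV barrier of [1], and a structured network may extrapolate correctly to a pass it has not seen. The main practical question left open is how to approximate the current ensemble with auxiliary walkers.

## Appendix A. Proofs

Write $T_t=e^{t\mathcal A}$. We use three known results.

**(F1) Reverse local inequalities** [18, Theorems 4.7.2 and 5.5.2]. If $\nabla^2G\succeq-K$, then for smooth $f$, assumed positive in the second inequality,
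$$
T_tf^2-(T_tf)^2\ge\frac{1-e^{-2Kt}}{K}|\nabla T_tf|^2,
$$
$$
T_t(f\log f)-T_tf\log T_tf\ge\frac{1-e^{-2Kt}}{2K}\,\frac{|\nabla T_tf|^2}{T_tf}.
$$

**(F2) Analyticity** [19, Chapter III, §2]. For $1<r\le2$, a symmetric Markov semigroup extends to contractions $T_z$ of $L^r$ in the sector $|\arg z|<\pi(1-1/r)$.

**(F3) Poincaré constants** [18, Chapter 4]. A perturbation of the potential with oscillation $M$ multiplies the relaxation time by at most $e^M$. The relaxation time of a product is the largest relaxation time of its factors.

We also use that an even density $\nu$ on the circle, nonincreasing on $[0,1/2]$, has relaxation time at most $1$. Indeed, for $0\le y\le1/2$ we have $(f(y)-f(0))^2\nu(y)\le\int_0^y f'^2\nu$, and similarly for negative $y$.

### A.1 Kernel estimates

A $K$-smooth $G$ has a critical point at its minimum, and $\mathcal S$ has diameter $\sqrt D/2$. Hence $|\nabla G|\le K\sqrt D/2$ and $\operatorname{osc}G\le H/8$. Put $t_0=\varepsilon^2/(K^2D)$ and
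$$
J(t)^2=\sup_s\int\frac{(\partial_tk_t(s_0,s))^2}{k_t(s_0,s)}\,p(s_0)\,ds_0 .
$$

**Proposition S1 (Kernel estimates).** Let $p$ be $K$-smooth. There is $t_1\in[1,e^{CH}]$ such that:

1. $|\log k_t|\le CH$ for $t\ge\tau/2$, and $k_t\le e^{C\Lambda}$ for $t\ge t_0/2$.
2. $|\nabla_s\log k_t|\le CK\sqrt D$ for $t\ge\tau$.
3. $\int k_t|\nabla_s\log k_t|^2\,p(s_0)\,ds_0\le2D/t$ for $t\le\tau$ and every $s$.
4. $J(t)\le C\Lambda/t$ for $t\ge t_0$, and $J(t)\le CH/t$ for $t\ge\tau$.
5. $\int_{t_1}^\infty\big(J(t)+\sup_{s_0}\|\nabla_sk_t(s_0,\cdot)\|_{L^2(p)}\big)\,dt\le1$.

Consequently $\int_{t_0}^\infty J(t)\,dt\le C\Lambda^2$.

*Proof.* (1) Conjugation by $\sqrt p$ turns $\mathcal A$ into the Laplacian minus the potential $|\nabla G|^2/4-\operatorname{tr}\nabla^2G/2$, whose absolute value is at most $K^2D$. Also $|\log p|\le H/8$. By the Feynman–Kac formula, $k_t$ is therefore within a factor $e^{H}$ of the flat heat kernel for $t\le\tau/2$. Each one-dimensional factor of the flat kernel lies between $(4\pi t)^{-1/2}e^{-1/(16t)}$ and $1+(4\pi t)^{-1/2}$. This gives the bounds at $t=\tau/2$ and $t=t_0/2$. The maximum principle extends them to later times.

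(2) Apply the second inequality in (F1), for time $\tau/2$, to $f=k_{t-\tau/2}(s_0,\cdot)$. By (1), the left side is at most $CH\,k_t$. Thus $|\nabla_s\log k_t|^2\le CKH$.

(3) Fix $s$ and a unit vector $e$. Put $f(s_0)=e\cdot\nabla_s\log k_t(s_0,s)$ and $I=T_tf^2(s)$. Then $e\cdot\nabla T_tf(s)=I$ as well. For $t\le\tau$ we have $(1-e^{-2Kt})/K\ge t/2$, so (F1) gives $I\ge tI^2/2$. Sum over an orthonormal basis.

(4) Fix $s$ and $t\ge t_0$. Put $u_z=T_z\,k_{t/2}(\cdot,s)$, which is pointwise holomorphic for $\operatorname{Re}z>0$ by the eigenfunction expansion. Choose $r$ with $1-1/r=1/(2\Lambda)$. Since $k_{t/2}(\cdot,s)$ has $L^1(p)$ norm $1$ and is at most $e^{C\Lambda}$, its $L^r(p)$ norm is at most $C$.

The circle with center $t/2$ and radius $R=t/(4\Lambda)$ lies in the sector of (F2). Let $M(s_0)$ be the mean of $|u_z(s_0)|$ over this circle. Then $\int Mp\le C$. Cauchy's formula gives $k_t\le M$, and $|\partial_z^2u_z|\le16M/R^2$ for $|z-t/2|\le R/2$. Since $u_z>0$ for real $z$, Taylor's formula yields
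$$
0\le k_t+\eta\,\partial_tk_t+8M\eta^2/R^2\qquad\text{for real }|\eta|\le R/2 .
$$
Taking $\eta=\pm(R/2)\sqrt{k_t/M}$ gives $(\partial_tk_t)^2/k_t\le36M/R^2$. Integration proves the first bound. For $t\ge\tau$, the same argument applies with $H$ in place of $\Lambda$.

(5) By (F3), the spectral gap is at least $e^{-H}$. Write $k_t=T_{t/2}k_{t/2}$. For $t\ge1$, the spectral theorem and the two-sided bound in (1) show that the integrand is at most $e^{CH}\exp(-te^{-H}/4)$. Take $t_1$ to be a large constant multiple of $He^H$.

The last claim follows from (4), (5) and $\log(t_1/t_0)\le C\Lambda$. ∎

### A.2 Stability at all times

*Proof of Theorem 1.* Write $k=k^p_t(s_0,s)$, $h=k^q_t(s_0,s)$ and $\rho=\mathrm{Hel}(p,q)$. Let $m=\min(p(s_0),q(s_0))$. Elsewhere $p$ and $q$ are evaluated at $s$, and gradients act on $s$. By symmetry of the kernels,
$$
\int mk\,ds_0\le1,\qquad\int mh\,ds_0\le1. \tag{7}
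$$
Define
$$
\psi(h,k)=\frac{(h-k)^2}{h+k},\qquad\Psi(t)=\iint m\,q\,\psi(h,k)\,ds\,ds_0\le2 .
$$
Replace both initial densities by $m$, and then use (7) and Cauchy–Schwarz. This gives
$$
\|\Gamma_t^p-\Gamma_t^q\|_{L^1}\le2\|p-q\|_{L^1}+\iint mq|h-k|\le4\rho+\sqrt{2\Psi(t)}. \tag{8}
$$

*Short times.* The two drifts differ by at most $K\sqrt D$. For $t\le t_0$, Girsanov's theorem bounds the relative entropy between the transition laws from any $s_0$ by $\varepsilon^2/4$. Thus $\|\Gamma_t^p-\Gamma_t^q\|_{\rm TV}\le\rho+\varepsilon$ for $t\le t_0$. Moreover,
$$
q\psi\le2q(\sqrt h-\sqrt k)^2\le4\big(\sqrt{qh}-\sqrt{pk}\big)^2+4k(\sqrt p-\sqrt q)^2 .
$$
Since $\mathrm{Hel}^2\le\mathrm{KL}$, it follows that $\Psi(t_0)\le\varepsilon^2+4\rho^2$.

*The derivative of $\Psi$.* The kernels satisfy $q\,\partial_th=\nabla\cdot(q\nabla h)$ and $p\,\partial_tk=\nabla\cdot(p\nabla k)$. Integration by parts gives $\Psi'=\mathrm I+\mathrm{II}$, where
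$$
\mathrm I=-\iint m\,\big(q\nabla h\cdot\nabla\psi_h+p\nabla k\cdot\nabla\psi_k\big),
\qquad
\mathrm{II}=\iint m\,(q-p)\,\psi_k\,\partial_tk .
$$
With $u=h/(h+k)$, the partial derivatives are $\psi_h=1-4(1-u)^2$ and $\psi_k=1-4u^2$.

*The first term.* Put $a=\nabla\log h$ and $b=\nabla\log k$, so that $\nabla u=u(1-u)(a-b)$. Substitution gives
$$
\mathrm I=\iint m\,\frac{8h^2k^2}{(h+k)^3}\,(a-b)\cdot(pb-qa).
$$
The fraction is at most $2\min(h,k)$. The remaining factor satisfies
$$
(a-b)\cdot(pb-qa)=(p+q)\,a\cdot b-p|b|^2-q|a|^2\le(\sqrt p-\sqrt q)^2|a||b| .
$$
For $t\le\tau$, use $2\min(h,k)|a||b|\le h|a|^2+k|b|^2$ and Proposition S1(3) to get $\mathrm I\le4D\rho^2/t$. For $t\ge\tau$, Proposition S1(2) gives
$$
\min(h,k)|a||b|\le CK\sqrt D\,\min(|\nabla h|,|\nabla k|).
$$
Since $m$ lies below both $p(s_0)$ and $q(s_0)$, we conclude that for every $t\ge t_0$,
$$
\int_{t_0}^t\mathrm I\le C\Lambda\rho^2+CK\sqrt D\,\mathcal E,
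\qquad
\mathcal E:=\int(\sqrt p-\sqrt q)^2\min(g_p,g_q).
$$

*The second term.* We have $|\psi_k|\le3|h-k|/(h+k)$ and $(\sqrt p+\sqrt q)^2\le8q+2(\sqrt p-\sqrt q)^2$. Cauchy–Schwarz and (7) give
$$
|\mathrm{II}|\le3\Big(\iint m(\sqrt p+\sqrt q)^2\psi\Big)^{1/2}\Big(\iint m(\sqrt p-\sqrt q)^2\frac{(\partial_tk)^2}{k}\Big)^{1/2}
\le3(8\Psi+4\rho^2)^{1/2}\rho\,J(t).
$$

*Conclusion.* Let $\Psi_*=\sup_{t\ge t_0}\Psi(t)$. Integrating in time and using $\int_{t_0}^\infty J\le C\Lambda^2$, we obtain
$$
\Psi_*\le\varepsilon^2+C\Lambda\rho^2+CK\sqrt D\,\mathcal E+C\Lambda^2\rho\,(\Psi_*+\rho^2)^{1/2}.
$$
Young's inequality gives $\Psi_*\le C(\varepsilon^2+\Lambda^4\rho^2+K\sqrt D\,\mathcal E)$. Together with (8) and the short-time bound, this proves the theorem. ∎

### A.3 Self-consistency and the sample bound

Define
$$
\mathcal D(q,q')=\int\big(\sqrt q-\sqrt{q'}\big)^2\min(w_q,w_{q'}).
$$
Theorem 1 implies
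$$
d_{\rm kin}(q,q')^2\le C\big[\varepsilon^2+(\Lambda^4+K\sqrt D\,\ell)\,\mathcal D(q,q')\big]. \tag{9}
$$

**Proposition S2 (Agreement of the populations controls the error).** Let $\omega\in\Omega(c)$, and define $P$ and $Q$ by (3) and (4). For every $p^\circ\in\mathcal F$,
$$
\sum_q\omega_q\,\mathcal D(p^\circ,q)\le360\,\mathrm{Hel}^2(Q^{p^\circ},P).
$$

*Proof.* Put $x=\sqrt{p^\circ/c}$ and $y=\sqrt{q/c}$. The identity $x-y=(x-1)y-(y-1)x$ gives
$$
(\sqrt{p^\circ}-\sqrt q)^2\le2(x-1)^2q+2(y-1)^2p^\circ .
$$
Multiply by $\min(w_{p^\circ},w_q)$. Bound the minimum by $w_q$ in the first term and by $w_{p^\circ}$ in the second. Then $\mathcal D(p^\circ,q)\le2e_c(p^\circ|q)+2e_c(q|p^\circ)$. By (2) and (3),
$$
\sum_q\omega_q\mathcal D(p^\circ,q)\le4\sum_q\omega_q\,e_c(p^\circ|q)\le12\,\|x-1\|_{L^2(P)}^2 .
$$

It remains to control the normalizer. Let $\zeta=B_{p^\circ}^{-1/2}$ and $\delta=\mathrm{Hel}^2(Q^{p^\circ},P)=\|\zeta x-1\|^2_{L^2(P)}$. Since $P\ge c/3$ and $\|x\|_{L^2(c)}=1$, the triangle inequality in $L^2(c)$ gives $|\zeta-1|\le\sqrt{3\delta}$. If $\delta\le1/12$, then $\zeta\ge1/2$ and
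$$
\|x-1\|_{L^2(P)}\le\zeta^{-1}\big(\sqrt\delta+|\zeta-1|\big)\le\sqrt{30\delta}.
$$
If $\delta>1/12$, use $\mathcal D(p^\circ,q)\le\int p^\circ w_{p^\circ}+\int qw_q\le4$. ∎

**Proposition S3 (Existence of a self-consistent bias).** For every probability vector $\mu$ on $\mathcal F$, there are a mixture $c$ of members of $\mathcal F$ and $\omega\in\Omega(c)$ such that $\sum_q\mu_qQ^q=P$.

*Proof.* For probability vectors $\lambda$ and $\omega$, let $c_\lambda=\sum_q\lambda_qq$, and define $P$ and $B_q$ by (3) and (4). Let $\lambda'$ be the probability vector proportional to $(\mu_q/B_q)_q$. The numbers $B_q$ are positive and continuous in $(\lambda,\omega)$, and the entries $e_{c_\lambda}$ are continuous in $\lambda$. Therefore
$$
(\lambda,\omega)\mapsto\{\lambda'\}\times\Omega(c_\lambda)
$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

At a fixed point, $\mu_q/B_q=\kappa\lambda_q$ for a constant $\kappa$, and so
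$$
\sum_q\mu_qQ^q=\frac P{c_\lambda}\sum_q\frac{\mu_q}{B_q}\,q=\kappa P .
$$
Integration shows that $\kappa=1$. The set of fixed points has a closed graph in $\mu$, so one can be selected measurably. ∎

*Proof of Theorem 2.* For any bias, $\log(Q^p/Q^{p^\circ})$ has oscillation at most $2\xi$. Hoeffding's lemma gives
$$
\mathrm{KL}(Q^p\|Q^{p^\circ})\le\xi^2/2. \tag{10}
$$

For the posterior rule, (6) and Bayes' formula give, along every sample path,
$$
\prod_{i=1}^nP_i(s_i)=\frac1{|\mathcal F|}\sum_q\prod_{i=1}^nQ_i^q(s_i)\ge\frac1{|\mathcal F|}\prod_{i=1}^nQ_i^{p^\circ}(s_i).
$$
Taking logarithms and expectations, and using (10), we get
$$
\frac1n\sum_i\mathbb E\,\mathrm{KL}(Q_i^p\|P_i)\le\frac{\log|\mathcal F|}{n}+\frac{\xi^2}{2}.
$$

For the gradient rule, let $\eta=R/(2B\sqrt n)$ and $v_i=f(s_i)-f(s_i')$. Conditionally on the past, $v_i$ is an unbiased gradient at $\theta_i$ of the convex function $\theta\mapsto\mathcal L^{P_i}[\theta\cdot f]$. The excess of this function at $\theta_i$ over $\theta_\star$ is $\mathrm{KL}(P_i\|Q_i^p)$. Expanding $|\theta_{i+1}-\theta_\star|^2$ and summing gives
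$$
\frac1n\sum_i\mathbb E\,\mathrm{KL}(P_i\|Q_i^p)\le\frac1n\sum_i\mathbb E\,[v_i\cdot(\theta_i-\theta_\star)]\le\frac{R^2}{2\eta n}+2\eta B^2=\frac{2RB}{\sqrt n}.
$$

In both cases, $\mathrm{Hel}^2\le\mathrm{KL}$, the triangle inequality and (10) give
$$
\frac1n\sum_i\mathbb E\,\mathrm{Hel}^2(Q_i^{p^\circ},P_i)\le2(\delta_n+\xi^2).
$$
By Proposition S2, $\mathbb E\,\mathcal D(p^\circ,\hat q)\le720(\delta_n+\xi^2)$. Also
$$
\mathcal D(p,p^\circ)\le(e^{\xi/2}-1)^2\int p^\circ w_{p^\circ}\le2\xi^2 .
$$
Apply (9) to both pairs and use the triangle inequality for $d_{\rm kin}$. ∎

### A.4 Flow length

*Proof of Proposition 3.* (a) We use a level-set truncation, as in the theory of elliptic equations with $L^1$ data [20]. Fix $s_0$ and $t\in[\tau,t_1]$, and let $f=k_t(s_0,\cdot)$. By Proposition S1, $0<f\le e^{CH}$ and
$$
\|\mathcal Af\|_{L^1(p)}\le J(t)\le\beta:=CH/t,\qquad\beta\ge e^{-CH}.
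$$
For $a\in\mathbb R$ and $b>0$, put $F=\min((f-a)_+,b)$. Then
$$
\int_{\{a<f<a+b\}}|\nabla f|^2p=\int|\nabla F|^2p=-\int F\,\mathcal Af\,p\le\beta b. \tag{11}
$$

Let $E$ be a cell, and let $a$ be a median of $f$ under $p$ restricted to $E$. Then $F$ vanishes on at least half the mass of $E$, so its second moment there is at most twice its variance. The Poincaré inequality and (11) give $\int_EF^2p\le2T\beta b$. Hence
$$
p\big(E\cap\{f\ge a+b\}\big)\le2T\beta/b .
$$
Recall that $\nabla f=0$ almost everywhere on each level set. Cauchy–Schwarz and (11), now applied at level $a+b$, yield
$$
\int_{E\cap\{a+b\le f<a+2b\}}|\nabla f|\,p\le\beta\sqrt{2T}.
$$
The layer $\{a\le f<a+\beta\}$ contributes at most $\beta$, again by (11). At most $CH$ dyadic values $b=\beta,2\beta,\dots$ exhaust the range of $f$, and the same argument applies below the median.

Summing over cells gives $\int|\nabla f|p\le CN\sqrt T\,H^2/t$. Now integrate in time, using $\log(t_1/\tau)\le CH$ and Proposition S1(5), and average over $s_0$.

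(b) The kernel of a product is the product of the kernels, so $|\nabla k|\le\sum_j|\nabla k^{p_j}|\prod_{i\ne j}k^{p_i}$. Each undifferentiated factor integrates to one. ∎

### A.5 The lower bound for tempering

*Proof of Theorem 4.* **Construction.** Write $s=(z,y)$ with $y\in(\mathbb R/\mathbb Z)^d$ and $d=D-1$. Let $I$ and $I'$ be the sets of $z$ within distance $1/16$ and $1/32$, respectively, of $\{0,1/2\}$. Fix the following smooth functions.

- $W$ and $b$ have period $1/2$ and values in $[0,1]$. We require $W=1$ on $I$, $W=0$ on $I+1/4$, $b=1$ on $I'$, and $b=0$ outside $I$.
- $v$ is even, periodic and nondecreasing on $[0,1/2]$. It satisfies $v(y)\ge y^2$ there, with equality on $[0,1/4]$.
- $\chi$ is nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

Let $M$ be a large absolute constant, $\kappa=16(\Delta+M+D)$, and $\Phi(y)=\kappa\sum_iv(y_i)$. Define
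$$
G_0=\Delta W(z)+\Phi(y)+Mb(z),\qquad
G_1=\Delta W(z)+\Phi(y)+Mb(z)\,\chi\big(\Phi(y)-d/2\big).
$$
Then $0\le G_0-G_1\le M$, and the two agree outside
$$
Z=\{z\in I,\ \Phi(y)\le d/2+1\}.
$$
On $Z$ we have $|\nabla\Phi|^2=4\kappa\Phi\le4\kappa D$, which gives the stated Hessian bound.

Cut the $z$-circle into $O(\Delta)$ intervals on which $\Delta W$ oscillates by at most $1$. By (F3) and the remark following it, each resulting slab has relaxation time at most $C$. Proposition 3(a) gives the bound on flow length.

**The pass is rare on every level set.** We claim that for $\theta\in[0,1]$ and every measurable $\varphi\ge0$,
$$
\int_Z\varphi(G_\theta)\le\sigma\int_{Z^c}\varphi(G_\theta). \tag{12}
$$
On $(0,\kappa/16)$, the image of Lebesgue measure under $\Phi$ has density proportional to $u^{d/2-1}$. For fixed $z\in I$, we have $G_\theta=F(\Phi)$ with $F'\ge1$ and $u+\Delta\le F(u)\le u+\Delta+M$. For $u\le d/2+1$, this implies $(u/F(u))^{d/2-1}\le\sigma$ and $F(u)<\kappa/16$. Therefore
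$$
\int_0^{d/2+1}\varphi(F(u))\,u^{d/2-1}\,du\le\sigma\int_0^{\kappa/16}\varphi(E)\,E^{d/2-1}\,dE .
$$
At the point $z+1/4$ we have $G_\theta=\Phi$. The last integral is thus part of the corresponding integral over that slice, which lies in $Z^c$. Integration over $z\in I$ proves (12).

**(a)** Choose a smooth $h(z)$ with $|h|\le1$, $h(z+1/2)=-h(z)$, and $|h|=1$ outside $I'$. Let $C_j(t)=\mathbb E[h(S_0)h(S_t)]$ under $p_j$. The $z$-marginal of $p_0$ is at most $4e^{-\Delta-M}$ on $I'$. By the spectral theorem,
$$
C_0(t)\ge\int h^2p_0-t\int|\nabla h|^2p_0\ge1-C'(1+t)e^{-\Delta-M},
$$
where $C'$ does not depend on $M$.

Under $p_1$, the function $f=T_th$ satisfies $|f|\le1$ and $\int|\nabla f|^2p_1\le1/t$. It changes sign under $z\mapsto z+1/2$, so its Lebesgue mean in $z$ is zero for every $y$. On $Y=\{\Phi\le d/2\}$ we have $p_1\propto e^{-\Delta W(z)}e^{-\Phi(y)}$. The Poincaré inequality on the circle then gives $\int_Yf^2p_1\le e^\Delta/t$.

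Next, $G_1-\Delta W$ equals $\kappa|y|^2$ on $Y$ and is at least $\kappa|y|^2$ elsewhere. So $p_1(Y)$ is at least the probability that a $\mathrm{Gamma}(d/2)$ variable lies below its mean, which is at least $1/2$. Hence $C_1(t)\le1/2+\sqrt{e^\Delta/t}$.

At $t=64e^\Delta$, with $M$ large enough, $C_0(t)\ge7/8$ and $C_1(t)\le5/8$. Thus $d_{\rm kin}(p_0,p_1)\ge1/8$.

**(b)** Since $G_1\le G_0$, the second term of $\mathcal L_\alpha$ is no larger at $G_1$ than at $G_0$. For the first term, let $\pi\propto e^{-\alpha G_1}$. Jensen's inequality and (12) give
$$
\frac1\alpha\log\frac{\int e^{-\alpha G_1}}{\int e^{-\alpha G_0}}\le\mathbb E_\pi[G_0-G_1]\le M\sigma .
$$

**(c)** Under the truth $p_j$, an allowed sample has density proportional to $e^{-G_j}\varphi(G_\theta)$. Since $|G_j-G_\theta|\le M$, with equality of $G_j$ and $G_\theta$ outside $Z$, (12) shows that the sample falls in $Z$ with probability at most $e^M\sigma$. Conditionally on avoiding $Z$, its law depends on neither $j$ nor $\theta$.

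The runs under the two truths can therefore be coupled so that they differ with probability at most $ne^M\sigma$. By (a), no output is accurate for both truths. Success with probability $2/3$ under each requires $ne^M\sigma\ge1/3$. ∎

### A.6 The lower bound for arbitrary biases

*Proof of Theorem 5.* Constants $C_D$ may depend on $D$. Put $N=a^{D-1}$ and $M=3D\log a$. For $i<D$, let $y_i=s_{i+1}-as_i$, reduced to $[-1/2,1/2)$. The map $s\mapsto(s_1,y)$ is an automorphism of the torus, and its inverse has operator norm at most $DN$. Define
$$
G_0=2M\sum_{i<D}\sin^2(\pi y_i).
$$
In the coordinates $(s_1,y)$, the density $p_0\propto e^{-G_0}$ is a product of even unimodal densities. Its relaxation time in the original metric is thus at most $D^2N^2$.

Where all $|y_i|<1/2$, the circle-valued function $u=s_1+\sum_ia^{-i}y_i$ is smooth. It satisfies $Nu=s_D$ modulo $1$, so $|\nabla u|=1/N$. Under $p_0$ it is uniform and independent of $y$.

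Take smooth cutoffs $\eta$ and $\chi$ with values in $[0,1]$. The function $\eta(y)$ equals $1$ on $[-1/3,1/3]^{D-1}$ and has compact support in $(-1/2,1/2)^{D-1}$. The function $\chi$ on $\mathbb R/N\mathbb Z$ equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For $j=1,\dots,N$, set
$$
G_j=G_0+M\,\eta(y)\,\chi(2Nu-j),\qquad p_j\propto e^{-G_j}.
$$
This places two walls across the channel, at antipodal values of $u$. The sets $Z_j=\{G_j\ne G_0\}$ are disjoint.

All Hessians are at most $C_Da^2M\le a^3$, and all gradients are at most $C_DaM$. Cover $\mathcal S$ by $(C_DaM)^D$ cubes on which each $G_j$ oscillates by at most $1$. Proposition 3(a), with $K=a^3$, bounds all flow lengths by $C_D(aM)^Da^9\le a^{D+10}$.

**The kinetics differ.** Let $h_j$ be a product of two smooth factors bounded by $1$. The first is a cutoff in $y$, equal to $1$ on $[-1/4,1/4]^{D-1}$ and supported in $[-1/3,1/3]^{D-1}$. The second is a function of $u$ that changes sign under $u\mapsto u+1/2$, has derivative at most $CN$, and equals $\pm1$ unless $2Nu-j\in[-1/4,1/4]$ modulo $N$.

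Then $|\nabla h_j|\le C_Da$. On $\{G_j<M\}$ we have $|h_j|=1$ and $\nabla h_j=0$. The normalizer of $G_j$ is at least $M^{-D}/C_D$, so $p_j(G_j\ge M)\le C_DM^De^{-M}$. At $t=D^2N^2$, the autocorrelation of $h_j$ under $p_j$ is therefore at least
$$
1-C_D\,t\,a^2M^De^{-M}=1-o(1).
$$
Under $p_0$, the function $h_j$ has mean zero, so its autocorrelation at the same lag is at most $e^{-1}$. Hence $d_{\rm kin}(p_0,p_j)\ge1/4$ for large $a$.

**The samples barely differ.** For any bias, the sample law $Q^{p_j}$ is obtained from $Q^{p_0}$ by lowering the weight on $Z_j$ and renormalizing. Thus $\|Q^{p_j}-Q^{p_0}\|_{\rm TV}\le Q^{p_0}(Z_j)$. Coupling the runs one sample at a time bounds the total variation between their laws by $\mathbb E_{p_0}\sum_{i=1}^nQ_i^{p_0}(Z_j)$.

The sets $Z_j$ are disjoint, so this quantity is at most $n/N$ for some $j$. Learning the kinetics of $\{p_0,\dots,p_N\}$ requires it to be at least $1/3$ for every $j$. Therefore $n\ge N/3$. ∎
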